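\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\co{\mathit{count}}
\def\no{\mathit{not}}
\def\hv{\mathit{Heavy}}
\def\lt{\mathit{Light}}
\def\st{\mathit{Settled}}
\def\tw{\mathrm{tw}}
\def\num{\overline}
\def\ar{\leftarrow}
\def\gringo{\textsc{gringo}}
\def\mgc{\textsc{mgc}}
\def\bfx{\mathbf{X}}
\def\bfw{\mathbf{W}}
\def\bfl{\mathbf{L}}

\begin{document}

\title{Counting without Listing:\\ Small Groundings for Aggregates of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A grounder expands a \verb|#count| aggregate by listing the tuples that may be counted, and their number can be exponential in the length of the tuple. The usual remedy, naming partial counts and combining them arithmetically, does not preserve strong equivalence. We show that listing can be avoided nonetheless. Consider interval-free programs in mini-\gringo\ with counting that have boundedly many global variables per rule and aggregate elements of bounded width (a variant of treewidth in which the counted variables need not share a bag). Over a finite domain, such a program can be turned into an aggregate-free ground program of polynomial size that has, up to auxiliary atoms, the same stable models in every context. Recursion through aggregates is unrestricted. For elements that are conjunctions of atoms with distinct predicates and variable arguments, bounded width is also necessary if the ground program is to be nondisjunctive. The proof rests on a result about circuits: the value of a monotone arithmetic circuit on Boolean inputs can be compared with a bound written in binary by a monotone Boolean circuit of polynomial size.
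\end{abstract}

\section{Introduction}

Strong equivalence \cite{lpv} tells us when a part of an answer set program can be replaced without looking at the rest. One of the main reasons for making such a replacement is to obtain a smaller ground program. Lifschitz \cite{lif22} extended a method of proving strong equivalence to mini-\gringo\ with counting (\mgc), a language that allows recursion through the \verb|#count| aggregate. We ask how much can be saved by replacing rules of that language.

Consider the rule
\begin{equation}\label{walk}
q \ar \co\{X_0,\dots,X_m : e(X_0,X_1)\land\cdots\land e(X_{m-1},X_m)\}\geq \num t,
\end{equation}
which derives $q$ if a graph has at least $t$ walks of length $m$. If the edges are not known in advance, then grounding this rule over $n$ vertices produces an aggregate with $n^{m+1}$ elements. Rule decomposition \cite{lpopt} does not help, because it keeps the counted tuples in the aggregate. Yet walks are easy to count without listing them. One counts the walks of length $i$ that end at each vertex, for $i=1,\dots,m$.

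The difficulty is that this method changes the meaning of a rule. Its simplest instance would replace
\begin{equation}\label{prod1}
q \ar \co\{X,Y : p(X)\land r(Y)\}\geq\num 1
\end{equation}
by
\begin{equation}\label{prod2}
q \ar \co\{X : p(X)\}=A\,\land\,\co\{Y : r(Y)\}=B\,\land\, A\times B\geq\num 1.
\end{equation}
Together with the facts $p(a)$, $r(a)$ and the rule $p(b)\ar q$, rule~(\ref{prod1}) has a stable model, and rule~(\ref{prod2}) has none. This is the phenomenon pointed out by Lifschitz \cite[Section~1]{lif22}, following Gelfond and Zhang \cite{gz}: a count does not have a value until all atoms that it counts have been derived. We can avoid the problem by deriving lower bounds on partial counts instead of their values. But that takes an atom for every possible lower bound, and in the case of~(\ref{walk}) the size is again exponential in $m$. Binary notation does not seem to help either, because a binary digit of a count goes up and down as new atoms are derived.

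It may appear, then, that listing is the price of strong equivalence. We show that it is not, if auxiliary atoms are allowed. For every $t$, rule~(\ref{walk}) can be replaced, in all contexts, by an aggregate-free ground program of size $n^{10}(m+\log n)^{O(1)}$. More generally, for interval-free programs over a finite domain, the exponent depends only on the number of global variables in a rule and on a parameter of its aggregate elements that we call width (Theorem~\ref{main}). The main step is a way to compare a sum of products with a bound, exactly, using only conjunctions and disjunctions (Theorem~\ref{circ}). For linear forms this was done by Beimel and Weinreb \cite{bw}; we do it for arbitrary monotone arithmetic circuits. Theorem~\ref{lower} shows, without complexity-theoretic assumptions, that the dependence on width cannot be removed. It applies to nondisjunctive ground programs and to elements that are conjunctions of atoms with distinct predicates and variable arguments.

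Sections~\ref{sec:mgc} and~\ref{sec:ht} review \mgc\ and the logic of here-and-there. In Section~\ref{sec:impl} we say what it means for a ground program to replace a program with variables, and width is defined in Section~\ref{sec:width}. After a review of circuits in Section~\ref{sec:circ}, the three theorems are stated in Section~\ref{sec:thms} and proved in Section~\ref{sec:proofs}.

\section{Review: mini-gringo with counting}\label{sec:mgc}

We use the syntax and semantics of \cite[Sections~2--5]{lif22}. \emph{Precomputed terms} are numerals $\num n$, symbolic constants, \emph{inf} and \emph{sup}. They are totally ordered, with the numerals forming an interval. Terms are built from precomputed terms and variables by the operations $+$, $-$, $\times$, $/$, $\backslash$. All programs in this paper are \emph{interval-free}, that is, they do not use the operation ``$..$''. Thus a ground term has at most one value. We assume that numerals are written in binary and that the order is decidable in polynomial time.

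A \emph{literal} has the form $A$, $\no\ A$ or $\no\ \no\ A$, where $A$ is an atom. An \emph{aggregate element} has the form $\bfx:\bfl$, where $\bfl$ is a conjunction of literals and comparisons, and $\bfx$ is a tuple of distinct variables occurring in $\bfl$. If $E$ is an aggregate element and $t$ is a term, then
$$\co\{E\}\geq t\quad\hbox{and}\quad\co\{E\}\leq t$$
are \emph{aggregate atoms} with the \emph{bound} $t$, and $\co\{E\}=t$ abbreviates their conjunction. The body of a rule is a conjunction of literals, comparisons and aggregate atoms. Its head is an atom, an atom in braces (a choice rule), or empty (a constraint). The variables of a rule that occur only inside aggregate elements are \emph{local}, and the others are \emph{global}. The members of $\bfx$ are required to be local. By $\bfw$ we denote the remaining local variables of $\bfl$. A \emph{program} is a finite set of rules.

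The semantics is given by a translation $\tau$ into propositional formulas. Global variables are replaced by precomputed terms in all possible ways, and every resulting rule becomes an implication. Terms and comparisons are evaluated, $\no$ becomes $\neg$, the head $\{A\}$ becomes $A\lor\neg A$, and the empty head becomes $\bot$. A literal or comparison containing a term without a value becomes $\bot$, and such a head becomes $\top$. If the bound has the value $c$, then the two aggregate atoms become
\begin{equation}\label{agg}
\bigvee_{\Delta:\,\num{|\Delta|}\geq c}\ \bigwedge_{\mathbf x\in\Delta}\ \bigvee_{\mathbf w}\tau\bigl(\bfl^{\bfx,\bfw}_{\mathbf x,\mathbf w}\bigr)
\qquad\hbox{and}\qquad
\bigwedge_{\Delta:\,\num{|\Delta|}>c}\neg\bigwedge_{\mathbf x\in\Delta}\ \bigvee_{\mathbf w}\tau\bigl(\bfl^{\bfx,\bfw}_{\mathbf x,\mathbf w}\bigr).
\end{equation}
Here $\mathbf x$, $\mathbf w$ are tuples of precomputed terms and $\Delta$ is a finite set of tuples. If the bound has no value, then both become $\bot$.

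\section{Review: here-and-there}\label{sec:ht}

An \emph{HT-interpretation} is a pair $(H,T)$ of sets of ground atoms with $H\subseteq T$. It satisfies an atom if that atom belongs to $H$, and it does not satisfy $\bot$. Conjunction and disjunction are treated classically. It satisfies $F\to G$ if each of the pairs $(H,T)$, $(T,T)$ that satisfies $F$ satisfies $G$ as well. Negation $\neg F$ is $F\to\bot$. Hence $(H,T)$ satisfies $\no\ A$ iff $A\notin T$, and it satisfies $\no\ \no\ A$ iff $A\in T$.

A set $T$ is a \emph{stable model} of a set $\Gamma$ of formulas if $(H,T)$ satisfies $\Gamma$ for $H=T$ and for no other $H$. Two sets of formulas are strongly equivalent iff they are satisfied by the same HT-interpretations \cite{lpv}.

\section{Implementing a program over a finite domain}\label{sec:impl}

A global variable $Y$ of a rule is a \emph{count variable} if the body contains $\co\{E\}=Y$ for some $E$, and $Y$ does not occur in the head, in a literal, or in an aggregate element. It may occur in comparisons and in bounds. For example, $A$ and $B$ are count variables of~(\ref{prod2}).

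Let $D$ be a nonempty finite set of precomputed terms. For a program $\Pi$, the set $\tau_D(\Pi)$ is defined in the same way as $\tau(\Pi)$, except that all variables other than count variables, both global and local, range over $D$. Count variables remain unrestricted, so that $D$ need not contain the possible values of counts.

The restriction to $D$ is what a grounder normally achieves. Suppose, for instance, that every variable other than a count variable is an argument of an unnegated atom (in the body if it is global, and in each element where it occurs if it is local). Then $\tau_D(\Pi)$ and $\tau(\Pi)$ agree on all HT-interpretations formed from atoms with arguments in $D$.

For an element $E$ whose global variables have been replaced, let $\#E(H,T)$ be the number of tuples $\mathbf x$ over $D$ such that $(H,T)$ satisfies $\bfl^{\bfx,\bfw}_{\mathbf x,\mathbf w}$ for some $\mathbf w$ over $D$. Clearly $\#E(H,T)\leq\#E(T,T)$. From~(\ref{agg}) we see that
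\begin{equation}\label{sat}
\begin{array}{lll}
(H,T)\hbox{ satisfies }\co\{E\}\geq\num t&\hbox{iff}&\#E(H,T)\geq t,\\
(H,T)\hbox{ satisfies }\co\{E\}\leq\num t&\hbox{iff}&\#E(T,T)\leq t.
\end{array}
\end{equation}

By a \emph{ground program} we mean a finite set of rules without variables, operations or comparisons. We allow their bodies to contain aggregate atoms in the expanded form produced by grounders,
$$\co\{\mathbf r_1:\bfl_1;\ \dots;\ \mathbf r_j:\bfl_j\}\geq\num t,$$
and similarly with $\leq$. These are understood as in~(\ref{sat}), counting the distinct tuples $\mathbf r_i$ for which $\bfl_i$ is satisfied. Heads are as in Section~\ref{sec:mgc}, so that there is no disjunction. The \emph{size} of a ground program is its length, with every atom and every tuple counted as one symbol.

A ground program $P$ \emph{implements} $\Pi$ over $D$ if there is a set $\mathcal A$ of \emph{auxiliary atoms}, none of them occurring in $\tau_D(\Pi)$, with the following property:
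\begin{quote}
for every set $C$ of propositional formulas without auxiliary atoms, the map $M\mapsto M\setminus\mathcal A$ is a bijection from the stable models of $P\cup C$ onto the stable models of $\tau_D(\Pi)\cup C$.
\end{quote}
If $\mathcal A$ is empty, then this is strong equivalence. In general it is a form of visible strong equivalence \cite{jn}. The context $C$ may create recursion through any aggregate of $\Pi$.

\section{The width of an aggregate element}\label{sec:width}

A \emph{tree decomposition} of a graph $G$ is a tree whose nodes are labeled by sets of vertices, called bags, so that every edge is contained in a bag, and the bags containing any given vertex form a nonempty subtree. The \emph{treewidth} $\tw(G)$ is the least possible size of the largest bag, minus one. Every clique is contained in a bag.

Let $E$ be an element $\bfx:\bfl$ of a rule. The vertices of the graph $G(E)$ are the local variables of $E$, and two of them are adjacent if they occur in the same conjunct of $\bfl$. A \emph{block} is a connected component of the subgraph induced by $\bfw$. The \emph{boundary} $\partial K$ of a block $K$ is the set of members of $\bfx$ that have a neighbor in $K$. The graph $G^+(E)$ is obtained from $G(E)$ by making the boundary of every block a clique. The \emph{width} of $E$ is $\tw(G^+(E))+1$.

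The \emph{rank} of $E$ is the least number $a$ such that every boundary has at most $a$ members, and every conjunct that has no variables from $\bfw$ has at most $a$ variables from $\bfx$. The rank does not exceed the width.

For example, the element in~(\ref{walk}) has no blocks, and its graph is a path. Its width and rank are 2 for every $m\geq1$. The element
$$X_1,\dots,X_m : e_1(X_1,W)\land\cdots\land e_m(X_m,W)$$
has one block, $\{W\}$. Its width is $m+1$, and its rank is $m$.

\section{Review: circuits}\label{sec:circ}

A \emph{monotone circuit} is built from Boolean inputs and constants by binary gates $\land$, $\lor$. A \emph{monotone arithmetic circuit} is built from inputs and nonnegative integer constants by binary gates $+$, $\times$. Circuits are acyclic unless stated otherwise. Inputs and constants count as gates. The \emph{size} of a circuit is the number of its gates, and its \emph{depth} is the largest number of gates on a path.

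We use two standard facts. The first is that $R$ bits can be sorted by a monotone circuit of size $O(R\log^2R)$ \cite{batcher}. Such a circuit has, for every $j$, a gate expressing that at least $j$ of the bits are true.

The second is that a Boolean circuit with negations can be made monotone, at the cost of doubling its size, if every input is supplied together with its complement. This is done using De Morgan's laws. We call the result a \emph{two-rail circuit}. It computes the intended function whenever exactly one member of each pair of inputs is true.

\section{The size of implementations}\label{sec:thms}

\begin{theorem}\label{main}
Let $\Pi$ be an interval-free \mgc\ program in which every rule has at most $v$ global variables other than count variables, and every aggregate element has width at most $w$ and rank at most $a$. Let $D$ be a set of $n\geq1$ precomputed terms, and let $\ell$ be the length of $\Pi$ plus the length of the longest member of $D$. Then $\Pi$ is implemented over $D$ by an aggregate-free ground program of size
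$$n^{v+w+4a}\,\ell^{O(1)}.$$
This program can be constructed in time polynomial in that bound.
\end{theorem}

The constant in $O(1)$ is absolute. Since the rank does not exceed the width, programs with bounded $v$ and $w$ have implementations of polynomial size, however long the counted tuples are. The elements may contain negation, comparisons, arithmetic and repeated predicates.

The theorem is derived from the following fact.

\begin{theorem}\label{circ}
Let $p(x_1,\dots,x_N)$, $N\geq1$, be computed by a monotone arithmetic circuit of size $s$ and depth $h$, and let $\rho\geq1$. There is a monotone circuit of size
$$s\,N^4\,(h+\rho+\log N)^{O(1)}$$
that, given $x\in\{0,1\}^N$, the $\rho$ binary digits of a number $t$, and the complements of these digits, decides whether $p(x)\geq t$. It can be constructed in time polynomial in $\rho$ and in the length of the description of the arithmetic circuit.
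\end{theorem}

In particular, for any fixed $t\geq1$ the condition $p(x)\geq t$ has a monotone circuit of size polynomial in $s$ and $\log t$. Nothing is assumed about the degree of $p$ or the number of its monomials.

To state the lower bound, consider the rules
\begin{equation}\label{rt}
q\ar\co\{E\}\geq\num t,
\end{equation}
where $q$ does not occur in $E$. The \emph{exponent} $e(E)$ is the infimum of the numbers $\alpha$ such that, for all sufficiently large $n$ and all $t$, rule~(\ref{rt}) has an implementation of size at most $n^\alpha$ over $\{\num1,\dots,\num n\}$. Only the bounds $1\leq t\leq n^{|\bfx|}$ matter here. For these, $\ell=O(\log n)$, so that Theorem~\ref{main} gives $e(E)\leq w+4a$.

Call an element \emph{simple} if its conjuncts are atoms with pairwise distinct predicate symbols and all their arguments are variables.

\begin{theorem}\label{lower}
If $E$ is simple, then $e(E)\geq\tw(G(E))+1$, and $e(E)\geq|\partial K|/2$ for every block $K$. Consequently:
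\begin{enumerate}
\item[(i)] the exponents of a class of simple elements are bounded iff their widths are bounded;
\item[(ii)] if $E$ is a simple element of width $w$ and rank $a$ in which all variables are counted, then $w\leq e(E)\leq w+4a$.
\end{enumerate}
\end{theorem}

For instance, if the predicates in~(ii) are binary, then the exponent is between $w$ and $w+8$. Listing the tuples gives the exponent $|\bfx|$.

\section{Proofs}\label{sec:proofs}

We begin with Theorem~\ref{circ}. The first lemma shows that monotone circuits can evaluate sums and products approximately.

\begin{lemma}\label{approx}
Let $f$ be computed by a monotone arithmetic circuit of size $s$ and depth $h$. Let $U=2^\lambda$ for a positive integer $\lambda$, and let $0<\varepsilon\leq1/2$. There are a set $\Gamma$ of $R=O(\lambda^2h/\varepsilon)$ positive numbers and a function $\tilde f$ from Boolean inputs to $\Gamma\cup\{0\}$ such that
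$$(1-\varepsilon)\min(f,U)\leq\tilde f\leq f,$$
and all conditions $\tilde f\geq\gamma$ $(\gamma\in\Gamma)$ are expressed by gates of one monotone circuit of size $O(sR\log^2R)$.
\end{lemma}

For any real $\theta$, the condition $\tilde f\geq\theta$ is then either constant or expressed by one of these gates.

\begin{proof}
Define $\delta$ by $1/\delta=\lceil2\lambda h/\varepsilon\rceil$, and let $\Gamma=\{2^{j\delta}:0\leq j\leq\lambda/\delta\}$. For every arithmetic gate, with value $z$, we define an approximation $\tilde z\in\Gamma\cup\{0\}$ and build gates for the conditions $\tilde z\geq\gamma$. Inputs and constants are rounded down to $\Gamma\cup\{0\}$.

If $z=z_1z_2$, then $\tilde z=\min(\tilde z_1\tilde z_2,U)$. The condition $\tilde z\geq2^{j\delta}$ holds iff $\tilde z_1\geq1$, $\tilde z_2\geq1$, and at least $j$ of the conditions $\tilde z_i\geq\gamma$ ($i=1,2$; $\gamma\in\Gamma\setminus\{1\}$) hold. One sorting circuit serves all $j$.

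Suppose that $z=z_1+z_2$. For each $k=0,\dots,\lambda$, let $\kappa=\delta2^k/6$ and sort the conditions $\tilde z_i\geq j\kappa$ ($i=1,2$; $1\leq j\leq12/\delta$). Call a number $\gamma\in\Gamma\cap[2^k,2^{k+1})$ \emph{reached} if at least $\gamma/\kappa$ of these conditions hold. Define $\tilde z$ as the maximum of $\tilde z_1$, $\tilde z_2$ and all reached numbers. This takes $O(R\log^2R)$ gates.

A reached number does not exceed $\tilde z_1+\tilde z_2$. Conversely, $\gamma$ is reached if $\tilde z_1+\tilde z_2\geq2^\delta\gamma$. Indeed, if some $\tilde z_i$ is at least $2^{k+1}$, then at least $12/\delta>\gamma/\kappa$ of the conditions hold. Otherwise more than $(\tilde z_1+\tilde z_2)/\kappa-2$ of them hold, and $2^\delta\gamma\geq\gamma+\delta\gamma/2\geq\gamma+3\kappa$. It follows that $\tilde z=\tilde z_1+\tilde z_2$ if one of the summands is 0, and that otherwise
$$2^{-2\delta}\min(\tilde z_1+\tilde z_2,U)\leq\tilde z\leq\tilde z_1+\tilde z_2 .$$

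Thus $\tilde z\leq z$ at every gate. Write $z^*$ for $\min(z,U)$. We show by induction that, at a gate of depth $j$ with $z\neq0$,
$$\tilde z\geq(z^*)^{1-2j\delta}.$$
For inputs and constants, rounding is exact if $z=1$, and otherwise it costs a factor no smaller than $2^{-\delta}\geq(z^*)^{-\delta}$. For the induction step, let $\beta=1-2(j-1)\delta$, so that $0<\beta\leq1$. For a product,
$$\tilde z\geq\min\bigl((z_1^*z_2^*)^\beta,U\bigr)\geq(z^*)^\beta.$$
For a sum with a zero summand there is nothing to prove. For a sum of nonzero summands,
$$\tilde z_1+\tilde z_2\geq(z_1^*)^\beta+(z_2^*)^\beta\geq(z_1^*+z_2^*)^\beta\geq(z^*)^\beta.$$
In this case $z^*\geq2$, so that $\tilde z\geq2^{-2\delta}(z^*)^\beta\geq(z^*)^{\beta-2\delta}$.

It remains to note that $(z^*)^{-2h\delta}\geq2^{-2\lambda h\delta}\geq2^{-\varepsilon}\geq1-\varepsilon$.
\end{proof}

\begin{lemma}\label{diff}
If $p$ has a monotone arithmetic circuit of size $s$ and depth $h$, then the polynomial $d(y,z)=p(y+z)-p(y)$ has one of size $O(s)$ and depth $O(h)$.
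\end{lemma}

\begin{proof}
For every gate $g$, compute $g(y)$, $g(y+z)$ and $d_g=g(y+z)-g(y)$. For the input $x_j$, $d_g$ is $z_j$, and for a constant it is 0. Furthermore,
$$d_{g+g'}=d_g+d_{g'},\qquad d_{g\times g'}=d_g\times g'(y+z)+g(y)\times d_{g'}.$$
\end{proof}

\medskip\noindent\emph{Proof of Theorem~\ref{circ}}

\noindent
We identify $x\in\{0,1\}^N$ with a subset of $\{1,\dots,N\}$ and write $x-i$ for $x\setminus\{i\}$. On such inputs, $p(x)=\sum_{m\subseteq x}c_m$ for some nonnegative integers $c_m$. The \emph{contribution} of $i$ is
$$\varphi_i=p(x)-p(x-i)=\sum_{m:\ i\in m\subseteq x}c_m .$$
If $\varphi_i>0$, then $i\in x$. By comparing the sets $m$ that occur in the sums we see that, for every $S\subseteq x$ and every $i$,
\begin{equation}\label{rest}
p(x-i)-p(S-i)\ \leq\ p(x)-p(S)\ \leq\ \sum_{j\notin S}\varphi_j .
\end{equation}

The idea is as follows. A monotone circuit can confirm that $\varphi_i$ is large. It cannot confirm that $\varphi_i$ is small, but it can confirm that $p(x-i)$ is close to $t$ or above it. If both confirmations arrive, then $p(x)\geq t$, and we may accept. Otherwise the two can serve as an input of a two-rail circuit and its complement. In this way we evaluate $p$ exactly on the set of large contributors. Only the remainder has to be approximated, and that allows us to classify smaller contributors in the next stage. A contribution near the dividing line may receive neither confirmation, and for this reason every stage uses $N+1$ dividing lines.

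\smallskip\emph{The circuit.} Let
$$\varepsilon=\frac1{32N(N+1)},\qquad\lambda=\rho+2+\lceil\log_2N\rceil,\qquad U=2^\lambda.$$
Apply Lemma~\ref{approx} with these parameters to the polynomial $d$ from Lemma~\ref{diff}, and let $\tilde d$ and $\Gamma$ be the result. The \emph{stages} are numbered $r=\rho,\rho-1,\dots,-2$. The \emph{levels} of stage $r$ are the numbers
$$2^r\Bigl(1+\frac j{N+1}\Bigr)\qquad(j=0,\dots,N),$$
all of which lie in $[2^r,2^{r+1})$. For every level $\theta$ and every $i$ we define gates $\hv^\theta_i$ and $\lt^\theta_i$, and we set
$$\st^\theta=\bigwedge_i\bigl(\hv^\theta_i\lor\lt^\theta_i\bigr),\qquad S^\theta=\{i:\hv^\theta_i\hbox{ is true}\}.$$
A \emph{conflict at} $\theta$ is an index $i$ for which $\hv^\theta_i$ and $\lt^\theta_i$ are both true.

If $\Phi$ is a condition on a set $S$ and on $t$, then $[\Phi]^\theta$ denotes a two-rail circuit for $\Phi$ that receives $\hv^\theta_j$ as the input ``$j\in S$'' and $\lt^\theta_j$ as its complement. If $\st^\theta$ is true and there is no conflict at $\theta$, then $[\Phi]^\theta$ has the truth value of $\Phi$ for $S=S^\theta$.

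Since $\varphi_i=d(x-i,\,x\cap\{i\})$, the number $\tilde\varphi_i=\tilde d(x-i,\,x\cap\{i\})$ satisfies
\begin{equation}\label{phi}
(1-\varepsilon)\min(\varphi_i,U)\leq\tilde\varphi_i\leq\varphi_i .
\end{equation}
The gate $\hv^\theta_i$ expresses that $\tilde\varphi_i\geq\theta$. Thus $S^\theta\subseteq x$ always holds.

For a level $\theta$ and an index $i$, let $\tilde d^{\,\theta}_i=\tilde d(y,z)$, where $y_i=z_i=0$ and, for $j\neq i$,
$$y_j=\hv^\theta_j,\qquad z_j=x_j\land\lt^\theta_j .$$
If $\st^\theta$ is true and there is no conflict at $\theta$, then $y=S^\theta-i$ and $y+z=x-i$. In that case $\tilde d^{\,\theta}_i$ approximates $p(x-i)-p(S^\theta-i)$ in the sense of Lemma~\ref{approx}.

If $\theta$ is a level of stage $\rho$, then $\lt^\theta_i$ is the constant \emph{true}. If $\theta$ is a level of a stage $r<\rho$, then $\lt^\theta_i$ is
\begin{equation}\label{light}
\bigvee_{\theta'}\ \bigvee_{\gamma\in\Gamma\cup\{0\}}\Bigl(\st^{\theta'}\land\ \tilde d^{\,\theta'}_i\geq\gamma\ \land\ \bigl[\,p(S-i)+\gamma>t-\theta\,\bigr]^{\theta'}\Bigr),
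\end{equation}
where $\theta'$ ranges over the levels of stage $r+1$. The output is
\begin{equation}\label{out}
\bigvee_{\theta,i}\bigl(\hv^\theta_i\land\lt^\theta_i\bigr)\ \lor\ \bigvee_\theta\Bigl(\st^\theta\land\bigl[\,p(S)\geq t\,\bigr]^\theta\Bigr),
\end{equation}
where $\theta$ ranges over all levels.

\smallskip\emph{Case 1: $p(x)<t$.} We show by downward induction on the stage that
\begin{equation}\label{sound}
\hbox{if }\lt^\theta_i\hbox{ is true then }p(x-i)>t-\theta.
\end{equation}
This assertion excludes a conflict at $\theta$, because a conflict would give
$$p(x)=p(x-i)+\varphi_i>(t-\theta)+\theta=t.$$
At stage $\rho$, (\ref{sound}) holds because $t<2^\rho\leq\theta$. At a later stage, consider a true disjunct of~(\ref{light}). The gate $\st^{\theta'}$ is true, and by the induction hypothesis there is no conflict at $\theta'$. Therefore
$$p(x-i)\ \geq\ p(S^{\theta'}-i)+\tilde d^{\,\theta'}_i\ \geq\ p(S^{\theta'}-i)+\gamma\ >\ t-\theta.$$
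So there are no conflicts, and the first part of~(\ref{out}) is false. The second part is false because $p(S^\theta)\leq p(x)<t$.

\smallskip\emph{Case 2: $p(x)\geq t$.} If there is a conflict, then~(\ref{out}) is true. Assume that there is none. We show that every stage has a level $\theta$ for which $\st^\theta$ is true. This is clear for stage $\rho$. Let $\theta'$ be such a level of stage $r+1$, and let $S=S^{\theta'}$.

If $j\notin S$, then $\tilde\varphi_j<\theta'<2^{r+2}$. Since $\varepsilon\leq1/2$ and $U\geq N2^{r+3}$, it follows from~(\ref{phi}) that $\varphi_j<2^{r+3}$. By~(\ref{rest}), the number approximated by $\tilde d^{\,\theta'}_i$ is at most $N2^{r+3}\leq U$. The error of this approximation is therefore at most
$$\eta=\varepsilon N2^{r+3}=\frac{2^r}{4(N+1)}.$$

Let $\theta$ be a level of stage $r$. If $\varphi_i<\theta-\eta$, then
$$p(S-i)+\tilde d^{\,\theta'}_i\ \geq\ p(x-i)-\eta\ =\ p(x)-\varphi_i-\eta\ >\ t-\theta,$$
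so that the disjunct of~(\ref{light}) with $\gamma=\tilde d^{\,\theta'}_i$ makes $\lt^\theta_i$ true. If $\varphi_i\geq\theta+\eta$, then, since $\theta+\eta\leq2^{r+2}\leq U$,
$$\tilde\varphi_i\geq(1-\varepsilon)(\theta+\eta)\geq\theta+\eta-\varepsilon2^{r+2}\geq\theta,$$
so that $\hv^\theta_i$ is true. Thus both gates can be false only if $|\varphi_i-\theta|\leq\eta$. The levels of stage $r$ are $4\eta$ apart, so that for each $i$ this happens at no more than one of them. There are $N$ indices and $N+1$ levels. Hence $\st^\theta$ is true for some level $\theta$ of stage $r$.

Take such a level of stage $-2$. Then $\theta<1/2$, and by~(\ref{phi}) every $j$ with $\varphi_j\geq1$ belongs to $S^\theta$. Contributions are integers, so that~(\ref{rest}) gives $p(S^\theta)=p(x)\geq t$. Therefore~(\ref{out}) is true.

\smallskip\emph{Size.} The set $\Gamma$ has $R=O(\lambda^2hN^2)$ members, and there are $O(\rho N^2)$ pairs $(\theta',i)$. For each pair we need
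\begin{itemize}
\item a copy of the circuit for $\tilde d$, of size $O(sR\log^2R)$;
\item a two-rail circuit of size $O(s\lambda^2)$ computing $\min(p(S-i),U)$ in binary, with all intermediate results truncated at $U$ (this does not affect the tests, because $U>t$);
\item $O(NR)$ comparisons of size $O(\lambda)$, one for each $\theta$ and $\gamma$.
\end{itemize}
The rest of the circuit is no larger, up to a constant factor. Since $N\leq s$, the total is $sN^4(h+\lambda)^{O(1)}$. To construct the circuit we need to compare members $2^{j\delta}$ of $\Gamma$ with rational numbers. This can be done exactly, in polynomial time, by raising both sides to the power $1/\delta$. \qed

\medskip
The next lemma is the standard method of variable elimination \cite{faq}. It applies both to the operations $+$, $\times$ and to the operations $\lor$, $\land$. A \emph{factor} is a table of circuit inputs, indexed by the values in $D$ of a set of variables.

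\begin{lemma}\label{elim}
Let $G$ be a graph on at most $\ell$ variables with $\tw(G)<w$, and let $Z$ be a clique of $G$, possibly empty. Suppose that at most $\ell$ factors are given, and that the variables of each form a clique. Then the sums of the product of these factors over the variables outside $Z$, for all values of $Z$, are computed by a circuit of size $O(\ell n^w)$ and depth $O(\ell\log 2n)$.
\end{lemma}

\begin{proof}
Root a tree decomposition with bags of size at most $w$ at a bag containing $Z$, and assign every factor to a bag containing its variables. Consider a leaf other than the root. While its bag contains a variable that is not in the parent bag, replace the factors assigned to the leaf by their product summed over that variable, and delete the variable. No other factor involves it. Then assign the remaining factors to the parent and delete the leaf. At the root, treat the variables outside $Z$ in the same way and multiply the factors that remain.

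Altogether $O(\ell)$ factors arise, and each is used once. Each multiplication of two factors and each summation takes $O(n^w)$ gates. Summations are arranged as balanced trees.
\end{proof}

In the following lemma we use the assumptions and notation of Theorem~\ref{main}. Note that $\log n=O(\ell)$. A \emph{partial instance} of a rule is obtained by substituting members of $D$ for its global variables other than count variables. A monotone circuit whose inputs are ground literals is evaluated \emph{at} $(H,T)$ by making true the literals that $(H,T)$ satisfies.

\begin{lemma}\label{body}
For every partial instance of a rule of $\Pi$ there is a monotone circuit of size $n^{w+4a}\ell^{O(1)}$, with ground literals as inputs, that is true at $(H,T)$ iff $(H,T)$ satisfies the body for some values of the count variables.
\end{lemma}

\begin{proof}
Let $E$ be an element of the partial instance. Every conjunct of $E$ is a factor whose entries are ground literals and constants. For a block $K$, apply Lemma~\ref{elim} with $\lor$, $\land$ to the subgraph of $G^+(E)$ induced by $K\cup\partial K$, the clique $\partial K$, and the conjuncts that contain a variable from $K$. We obtain a factor on $\partial K$ expressing that these conjuncts hold for some values of $K$.

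No conjunct meets two blocks. Therefore $\#E(H,T)$ is the sum, over all values of $\bfx$, of the product of these new factors and of the conjuncts that meet no block, evaluated at $(H,T)$. These factors have $N\leq\ell n^a$ entries in all, which we treat as independent inputs. By Lemma~\ref{elim} for the subgraph of $G^+(E)$ induced by $\bfx$, the sum is computed by a monotone arithmetic circuit $p_E$ of size $O(\ell n^w)$ and depth $O(\ell^2)$. Its values have $O(\ell^2)$ binary digits.

At any $(H,T)$, the literals $\no\ \no\ A$ and $\no\ A$ express the condition $A\in T$ and its complement. So any function of $T$ can be computed by a two-rail circuit on these inputs. In particular, by evaluating the circuits above in binary we compute $\#E(T,T)$ with $n^w\ell^{O(1)}$ gates.

For every count variable $Y$, fix a conjunct $\co\{E\}=Y$ of the body. By~(\ref{sat}), the body can be satisfied by $(H,T)$ only if the value of $Y$ is $\#E(T,T)$. So we may give the count variables these values, which we have in binary. Then the following depend on $T$ only, and are computed by two-rail circuits with $\ell^{O(1)}$ more gates:
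\begin{itemize}
\item the truth value of every comparison in the body;
\item the truth value of every aggregate atom with $\leq$;
\item for every aggregate atom $\co\{E\}\geq t'$, a number $t\in\{0,\dots,n^{|\bfx|}+1\}$ such that the atom is satisfied iff $\#E(H,T)\geq t$.
\end{itemize}
In the last item, $t$ is 0 if the value of $t'$ is below $\num0$, and it is $n^{|\bfx|}+1$ if $t'$ has no value or its value is above $\num{n^{|\bfx|}}$.

For each aggregate atom with $\geq$, apply Theorem~\ref{circ} to $p_E$ and supply the digits of $t$ and their complements. The resulting circuit has $n^{w+4a}\ell^{O(1)}$ gates. Finally, form the conjunction of the gates for all members of the body.
\end{proof}

\medskip\noindent\emph{Proof of Theorem~\ref{main}}

\noindent
There are at most $\ell n^v$ partial instances. For each of them, take the circuit from Lemma~\ref{body} and make its gates auxiliary atoms. The program $P$ contains the rules
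\begin{itemize}
\item $g\ar L$, if $g$ is the input for the literal $L$;
\item $g\ar{}$, if $g$ is the constant \emph{true};
\item $g\ar g_1\land g_2$, if $g$ is the conjunction of $g_1$ and $g_2$;
\item $g\ar g_1$ and $g\ar g_2$, if $g$ is their disjunction;
\item $\mathit{Head}\ar g$, if $g$ is the output and $\mathit{Head}$ is the head of the partial instance with its terms evaluated (this rule is omitted if a term has no value).
\end{itemize}
The size of $P$ is as required. So is the time needed to construct it, because suitable tree decompositions can be found in time $\ell^{O(1)}2^{O(w)}$ if bags of size $O(w)$ are allowed, and in time $\ell^{O(w)}$ exactly.\footnote{Thus the time bound in the theorem is to be read with the tree decompositions supplied as part of the input. If they are not supplied, then finding optimal ones adds $\ell^{O(w)}$ steps \cite{acp}, which is polynomial for bounded width.}

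Let $C$ be a set of formulas without auxiliary atoms, and let $H\subseteq T$ be sets without auxiliary atoms. Obtain $H^*$ from $H$ by adding the gates that are true at $(H,T)$, and $T^*$ from $T$ by adding the gates that are true at $(T,T)$. The circuits are monotone, so that $H^*\subseteq T^*$. By Lemma~\ref{body},
\begin{equation}\label{star}
(H^*,T^*)\hbox{ satisfies }P\cup C\quad\hbox{iff}\quad(H,T)\hbox{ satisfies }\tau_D(\Pi)\cup C.
\end{equation}

Let $M$ be a stable model of $P\cup C$, and let $T=M\setminus\mathcal A$. By induction on gates, $T^*\subseteq M$. The pair $(T^*,M)$ satisfies $P\cup C$, and therefore $M=T^*$. It remains to show that $T^*$ is a stable model of $P\cup C$ iff $T$ is a stable model of $\tau_D(\Pi)\cup C$.

The ``only if'' part is immediate from~(\ref{star}). Assume that $T$ is stable. By~(\ref{star}), $(T^*,T^*)$ satisfies $P\cup C$. Suppose that $(H',T^*)$ satisfies it as well, and let $H=H'\setminus\mathcal A$. By induction on gates, $H^*\subseteq H'$. The two sets differ only in auxiliary atoms, so that $(H^*,T^*)$ also satisfies $P\cup C$. By~(\ref{star}), $H=T$, and hence $H'=T^*$. \qed

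\medskip
For the lower bound we need \emph{recursive circuits}, that is, monotone circuits that may contain cycles. They are evaluated by starting with all $\land$ and $\lor$ gates false and iterating until nothing changes.

Let $E$ be simple, let $D=\{\num1,\dots,\num n\}$, and let $I$ be the set of all instances of the atoms of $E$ over $D$. For $H\subseteq I$, let $f_t(H)$ be the condition $\#E(H,H)\geq t$.

\begin{lemma}\label{extract}
If $1\leq t\leq n^{|\bfx|}$ and rule~(\ref{rt}) has an implementation of size $s$ over $D$, then $f_t$ has a recursive circuit of size $O(s\log^2s)$.
\end{lemma}

\begin{proof}
Let $P$ be the implementation. For a set $M$ of atoms, form $P^M$ as follows. Evaluate in $M$ all negated literals and all aggregate atoms with $\leq$. Drop the constraints, drop the choice rules whose head atoms are not in $M$, and remove the braces from the other choice rules. The bodies of $P^M$ are monotone. If $M$ satisfies $P$, then $(H,M)$ satisfies $P$ iff $H$ is closed under $P^M$. Consequently, for any set $C$ of facts and implications between atoms, a model $M$ of $P\cup C$ is stable iff it is the least set closed under $P^M\cup C$.

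For $H\subseteq I$, let $C_H$ consist of the facts $H$ and the implications $q\to A$ for all $A\in I$. Rule~(\ref{rt}) together with $C_H$ has one stable model. That model is $T=I\cup\{q\}$ if $f_t(H)$ holds, and $H$ otherwise. Since $f_t(I)$ holds, $P\cup C_I$ has a unique stable model $M$, and $M\setminus\mathcal A=T$. Let $J_H$ be the least superset of $H$ that is closed under $P^M$. We claim that $f_t(H)$ holds iff $q\in J_H$.

If $f_t(H)$ holds, then $P\cup C_H$ has a stable model containing $T$. This model remains stable when the facts $I$ are added, so that it is $M$. If $q$ were not in $J_H$, then $J_H$ would be closed under $P^M\cup C_H$ without containing $M$, which is impossible.

Conversely, if $q\in J_H$, then every set closed under $P^M\cup C_H$ contains $I$. The least such set is therefore $M$, and $M$ is a stable model of $P\cup C_H$. Hence $T$ is a stable model of~(\ref{rt}) together with $C_H$, and $f_t(H)$ holds.

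The program $P^M$ does not depend on $H$. It is turned into a recursive circuit for $J_H$ by using a disjunction for every atom, a conjunction for every body, and a sorting circuit for every aggregate atom. Inputs are needed only for the atoms that occur in $P$.
\end{proof}

The next lemma is proved by the sunflower method for monotone circuits \cite{raz,ab}, in the manner of lifting arguments \cite{ggks,lmmpz}, with the parity constraints of Tseitin \cite{tseitin}. It relies on two classical results.
\begin{itemize}
\item Any family of more than $j!\,(r-1)^j$ sets of size $j\geq1$ contains a \emph{sunflower} of $r$ sets, that is, $r$ sets whose pairwise intersections are all equal to one set, the \emph{core} \cite{er}.
\item If $\tw(G)=k-1$, then there is a function $\beta$ that assigns a connected component of $G-S$ to every set $S$ of fewer than $k$ vertices, so that $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$ \cite{st}.
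\end{itemize}

\begin{lemma}\label{hard}
If $E$ is simple and $k=\tw(G(E))+1$, then every recursive circuit for $f_1$ has size at least $n^{k-o(1)}$.
\end{lemma}

\begin{proof}
Assume that $k\geq1$. Choose a component $G$ of $G(E)$ of treewidth $k-1$, and make true all instances of the atoms that have no variables in $G$. From now on ``atom'' refers to the other atoms of $E$. Let $V$ be the set of vertices of $G$ and $\nu=|V|$. Constants in $O(\cdot)$ depend on $E$, and $n$ is large. Consider a recursive circuit for $f_1$ of size $s\leq n^k$.

\smallskip\emph{Colorings.} Fix $u_0\in V$. A \emph{color} for $u\in V$ assigns a bit to every atom containing $u$, so that the sum of the bits is odd if $u=u_0$ and even otherwise. A family $z=(z_u)_{u\in V}$ of colors \emph{violates} an atom if the bits assigned to that atom by its variables have an odd sum. Every $z$ violates an odd number of atoms. Call $z$ \emph{$A$-critical} if $A$ is the only atom that it violates.

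If distinct atoms $A$, $A'$ both contain $u$, then flipping the two corresponding bits of $z_u$ turns an $A$-critical family into an $A'$-critical one. A family with a single nonzero bit is critical, and $G$ is connected. So $A$-critical families exist for every $A$.

A \emph{point} is a pair $(u,r)\in V\times D$. A \emph{coloring} $c$ assigns a color for $u$ to every point $(u,r)$. Let $H_c$ be the set of instances of atoms that are not violated by the colors of their points. Then $f_1(H_c)$ is false. Probabilities refer to a uniformly random coloring. A \emph{pattern} is an assignment of colors to at most $\nu$ points. There are $O(n^\nu)$ patterns, and a random coloring extends any one of them with probability at least some constant $\sigma>0$.

Let $\mu=n^{-2\nu-1}$. Start with the set $\Omega$ of all colorings, and let $B_g$ be the set of $c\in\Omega$ for which the gate $g$ is false on $H_c$. As long as there are a gate $g$ and a pattern such that the members of $B_g$ extending that pattern form a nonempty set of probability less than $\mu$, delete that set from $\Omega$. No pair is used twice, so that the total probability deleted is $O(1/n)<\sigma$.

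After these deletions, call a pattern \emph{forbidden at} $g$ if no member of $B_g$ extends it. If a pattern is not forbidden, then its extensions in $B_g$ have probability at least $\mu$. No pattern is forbidden at the output gate.

\smallskip\emph{Few points matter at a gate.} There are $O(\log^\nu n)$ minimal forbidden patterns at $g$. To see this, choose $r=O(\log n)$, $r\geq2$, with $(1-\sigma)^r<\mu$. A set of at most $\nu$ points has $O(1)$ colorings. So if there were more minimal patterns than a suitable constant times $r^\nu$, then we could find $r$ of them whose domains are distinct, have equal size and form a sunflower, and which agree on the core. Their common restriction to the core is not forbidden, by minimality. But its extensions in $B_g$ avoid $r$ independent events, each of probability at least $\sigma$. So they have probability less than $\mu$, which is a contradiction.

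Let $F_g$ be the set of points that occur in the minimal forbidden patterns at $g$. If $g$ is an input, then add to $F_g$ the points of the corresponding instance of an atom. Thus $|F_g|=O(\log^\nu n)$. For $\pi:V\to D$, let
$$S_g=\{u\in V:(u,\pi(u))\in F_g\},$$
and let $S_g^+$ be the union of $S_g$ and the sets $S_{g'}$ for the arguments $g'$ of $g$. For a random $\pi$, the probability that $|S^+_g|\geq k$ is $O((\log^\nu n/n)^k)$. It is therefore sufficient to show that every $\pi$ has $|S^+_g|\geq k$ for some $g$. Assume that $\pi$ is a counterexample.

\smallskip\emph{Descent.} Let $Z_g$ be the set of families $z$ for which the pattern $(u,\pi(u))\mapsto z_u$ is not forbidden at $g$. Membership in $Z_g$ depends only on the colors $z_u$ with $u\in S_g$. If $g$ is $g_1\land g_2$, then $Z_g\subseteq Z_{g_1}\cup Z_{g_2}$. If $g$ is $g_1\lor g_2$, then $Z_g\subseteq Z_{g_1}\cap Z_{g_2}$.

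Evaluate the circuit on the set of instances of the atoms given by $\pi$. Call a gate $g$ \emph{good} if it is true and $Z_g$ contains an $A$-critical family for some atom $A$ with a variable in $\beta(S_g)$. The output gate is good. The set $\beta(S_g)$ is connected and disjoint from $S_g$. By flipping bits we see that, for a good gate $g$, the set $Z_g$ contains an $A$-critical family for \emph{every} $A$ with a variable in $\beta(S_g)$.

Let $g$ be a good $\land$ or $\lor$ gate. Choose an atom $A$ with a variable in $\beta(S^+_g)\subseteq\beta(S_g)$, and an $A$-critical $z\in Z_g$. Some argument $g'$ of $g$ became true before $g$ and has $z\in Z_{g'}$. Since $\beta(S_g^+)\subseteq\beta(S_{g'})$, the gate $g'$ is good.

Continuing in this way, we arrive at a good gate $g$ that is an input or the constant \emph{true}. In the latter case $Z_g$ is empty, which is impossible. So $g$ is the instance of an atom $A_0$ given by $\pi$, and every member of $Z_g$ violates $A_0$. Hence $A_0$ has a variable in $\beta(S_g)$. But all variables of $A_0$ belong to $S_g$, which is a contradiction.
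\end{proof}

\medskip\noindent\emph{Proof of Theorem~\ref{lower}}

\noindent
The first inequality follows from Lemmas~\ref{extract} and~\ref{hard} with $t=1$.

For the second, let $\partial K=\{X_1,\dots,X_b\}$. We may assume that $b\geq2$. Let $D'\subseteq D$ have $n'=\lfloor n/b^2\rfloor$ members, and let $t=(n')^{|\bfx|}$. Encode the triples $(i,j,r)$ with $1\leq i<j\leq b$ and $r\in D'$ by members of $D$. Introduce Boolean variables $y_{ij}(r',r)$ for $i<j$ and $r',r\in D'$. We substitute constants and these variables for the inputs of $f_t$, as follows.
\begin{itemize}
\item An instance in which a member of $\bfx$ has a value outside $D'$ is false.
\item The other instances of atoms without variables from $K$ are true.
\item Any remaining instance is false unless all its variables from $K$ have the same value, that value encodes a triple $(i,j,r)$, and $X_j$, if it occurs in the atom, has the value $r$. If these conditions hold, then the instance is replaced by $y_{ij}(r',r)$ if $X_i$ occurs in the atom with the value $r'$, and by \emph{true} if $X_i$ does not occur in it.
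\end{itemize}
The block $K$ is connected, and each of $X_1,\dots,X_b$ occurs in an atom together with a variable from $K$. Therefore a tuple over $D'$, with values $r_1,\dots,r_b$ of these variables, is counted iff $y_{ij}(r_i,r_j)$ is true for some $i<j$. No other tuples are counted. Thus $f_t$ becomes
$$\bigwedge_{r_1,\dots,r_b\in D'}\ \bigvee_{i<j}y_{ij}(r_i,r_j).$$

A recursive circuit of size $s$ can be unrolled into an acyclic one of size $O(s^2)$. Interchange $\land$ with $\lor$ and \emph{true} with \emph{false} in the unrolled circuit. The result computes $f_1$, over $D'$, for the simple element with the atoms $y_{ij}(X_i,X_j)$. The graph of that element is a clique on $b$ vertices. By Lemma~\ref{hard}, $s^2\geq n^{b-o(1)}$, and by Lemma~\ref{extract}, $e(E)\geq b/2$.

To prove~(i), take an optimal tree decomposition of $G(E)$ and, for every block $K$, add $\partial K$ to all bags that meet $K$. These bags form a subtree, and each member of $\partial K$ already belongs to one of them. So the result is a tree decomposition of $G^+(E)$. By the two inequalities, its bags have at most $e(E)(1+2e(E))$ members. Together with $e(E)\leq5w$, this gives~(i). In the case of~(ii) there are no blocks, so that $G^+(E)=G(E)$. \qed

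\section{Related Work}\label{sec:rw}

The deductive systems of Lifschitz \cite{lif22} and of Fandinno and Lifschitz \cite{fl} serve to verify a proposed replacement for a rule with counting. They do not address the size of replacements. Among rewriting tools, \textsc{lpopt} \cite{lpopt} uses tree decompositions to split rules and to move uncounted local variables out of aggregate elements. Our treatment of blocks is of the same kind, but \textsc{lpopt} leaves the counted tuples in place. Dingess and Truszczynski \cite{dt} rewrite rules by introducing aggregates. Normalization of cardinality and weight rules \cite{bj,bgj} uses sorting circuits and auxiliary atoms, as we do, but it starts from an aggregate whose elements have already been listed. Body-decoupled grounding \cite{bhw} obtains small ground programs by introducing disjunction. Theorem~\ref{lower} does not cover such programs.

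Counting by variable elimination is well known in database theory \cite{faq}, and the role of the boundaries of blocks in counting the answers to a query was identified by Durand and Mengel \cite{dm} and by Chen and Mengel \cite{cm}. Our definition of width follows that work. Those algorithms operate on a database that is completely known. Theorem~\ref{main} shows that polynomial size can be retained when the database is being derived, possibly from the result of the count.

The closest predecessor of Theorem~\ref{circ} is the result of Beimel and Weinreb \cite{bw} that linear threshold functions with positive weights have monotone circuits of polynomial size. It extends at once to polynomials with polynomially many monomials. But expanding a polynomial into monomials is exactly the listing of tuples that we wish to avoid. Our gates $\lt^\theta_i$ develop the idea of pseudo-complements, which Berkowitz \cite{berk} introduced for slice functions. The alternation between an exact evaluation and an approximation of the remainder resembles protocols for threshold monitoring \cite{cmy}. Monotone real circuits \cite{pudlak}, in which a gate may be any nondecreasing function, can be exponentially smaller than monotone Boolean circuits \cite{ros}. Theorem~\ref{circ} shows that no such gap arises from addition and multiplication of natural numbers followed by a comparison with a bound of polynomial length.

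The methods used for Theorem~\ref{lower} are standard, and its purpose is to show where Theorem~\ref{main} must stop. The exponent $\tw+1$ is known for monotone arithmetic circuits computing homomorphism polynomials \cite{kpr}. The bound in terms of boundaries is related to the monotone lower bounds for orthogonal vectors due to Choudhury et al.~\cite{clss}.

Our construction is too large to be used in a grounder as it stands. We do not know whether the term $4a$ in its exponent can be removed, or which elements with repeated predicates have small exponents in spite of large width.

\end{document}
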